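# Latent bandits from contextual predictors: The distribution of posterior means determines the noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit predicts a patient's response to each treatment from one noisy measurement. These predictions are shrunk toward the population, so averaging them over visits can favor the wrong treatment forever. Identifiable latent bandits avoid this bias by learning a latent variable model from long patient histories. We ask whether that model can instead be recovered from the biased predictor itself and a population of unlabeled contexts. Because the measurement map is unknown, the question reduces to whether the distribution of a posterior mean determines both the prior and the Gaussian noise. In one dimension, we prove that it does unless the prior is Gaussian, with no moment or smoothness conditions. When the arms span the latent space, this gives a complete answer for independent latent coordinates. For dependent coordinates with unknown noise covariance, we prove identifiability among finite priors, and for a residual set of priors among all priors.

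## 1 Introduction

A clinic that wants to tailor therapy may already have a response model, fitted elsewhere, that maps today's measurements to an expected outcome under each treatment. The records used to fit it may be unavailable. Such a model correctly discounts an unusual measurement as being partly noise. But it applies the same discount at every visit, so its bias remains even after a patient has been measured many times.

Latent bandits address this by modeling a persistent patient state [Hong et al., 2020]. Balcıoğlu et al. [2024, 2026] assume that each context is an unknown invertible function of that state plus Gaussian noise. Building on Hyvärinen and Morioka [2016], they identify the function from arbitrarily long histories, and their Greedy1 algorithm attains constant regret by averaging the decoded contexts. Other recent identifiability results also use linked observations, such as three conditionally independent views [Sahani, 2026]. How much of the latent model is already contained in the contextual predictor that it is meant to replace?

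Existing results do not settle this. Ahuja et al. [2022] identify independent latents by regression followed by linear independent component analysis (ICA), in a model with noiseless contexts. With noise, that procedure returns nonlinearly shrunk coordinates, and the difficulty is to undo the shrinkage. Tweedie's formula relates the posterior mean to the prior [Efron, 2011], but it needs the observation on its original scale, which the measurement map hides. The errors-in-variables theorems of Reiersøl [1950] and Ben-Moshe [2021] have a Gaussian exception like ours. They also need the original scale, as well as the full outcome distribution with additive independent errors. Liu [2026] studies a different rigidity question: whether one regularizer can produce posterior means at several noise levels.

**Contributions.** (1) We prove that the distribution of a scalar posterior mean determines the prior and the noise variance unless the prior is Gaussian. To our knowledge, this characterization is new. (2) For the model of Balcıoğlu et al. with spanning arms, we determine exactly which treatment comparisons can be recovered from the predictor. (3) We extend identifiability to finite and to generic dependent priors in every dimension, with unknown noise covariance. (4) We give a consistent procedure that converts the predictor into a latent bandit using only unlabeled contexts.

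## 2 Latent bandits from contextual predictors

A patient has a fixed state $Z\in\mathbb R^n$. At visit $t$ we observe a context $X_t\in\mathcal X$ and choose one of $K$ arms.

**Assumption 1.** *(a) Contexts and potential rewards satisfy*

$$Z\sim\pi,\qquad X_t=g(Z+\eta_t),\qquad \mathbb E[R_t(a)\mid Z,X_t]=\theta_a^\top Z, \tag{1}$$

*where the $\eta_t\sim\mathcal N(0,\Sigma)$ are independent of each other and of $Z$, and $\Sigma\succ0$. (b) The prior $\pi$ is full, meaning that it is not supported on an affine hyperplane. (c) The map $g:\mathbb R^n\to\mathcal X$ is a homeomorphism. (d) The matrix $\Theta$ with rows $\theta_a^\top$ has rank $n$.*

We call the model a *product model* if $\pi$ is a product measure and $\Sigma=\mathbb I$. This is the setting of Balcıoğlu et al. [2024] with (d) added, since their unknown noise scale can be absorbed into $Z$, $g$ and $\Theta$. We make no assumption on the rewards beyond their means, so they may be binary.

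Define the *predictor* $r$ and the *score* $F$ by

$$r(x)=\Theta\,\mathbb E[Z\mid X=x],\qquad F(x)=\Theta\,g^{-1}(x).$$

The posterior has all moments, whatever the prior. The predictor is what an ideal contextual bandit learns. The score is what Greedy1 averages, because $\mathbb E[F(X_t)\mid Z]=\Theta Z$. Two models are *equivalent* if they have the same predictor and the same distribution of a single context.

### 2.1 Identifiability

The range of $r$ spans the column space of $\Theta$. After a linear change of latent coordinates, which leaves $F$ unchanged, we may therefore treat $\Theta$ as known. We then know $M(x)=\mathbb E[Z\mid X=x]$ and its distribution

$$\nu(\pi,\Sigma)=\operatorname{Law}\big(\mathbb E[Z\mid Z+\eta]\big). \tag{2}$$

This distribution is all the information we have about $(\pi,\Sigma)$. Every pair that produces it extends to exactly one equivalent model with the given $\Theta$ (Appendix A.1). Our question is thus whether (2) is injective.

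**Theorem 1 (One dimension).** *Let $\pi,\tilde\pi$ be probability measures on $\mathbb R$ that are not point masses, and let $\tau,\tilde\tau>0$. If $\nu(\pi,\tau)=\nu(\tilde\pi,\tilde\tau)$, then either $(\pi,\tau)=(\tilde\pi,\tilde\tau)$ or both priors are Gaussian.*

The exception is necessary. For every $k>1$ and $b>0$,

$$\nu\big(\mathcal N(\mu,kb),\,k(k-1)b\big)=\mathcal N(\mu,b), \tag{3}$$

and in this model $Z+\eta=\mu+k(M-\mu)$.

The corresponding statement for the raw observation $Z+\eta$ is false for every prior, since part of the noise can always be moved into $\pi$. Deconvolution with unknown variance therefore needs restrictions on the class of priors [Schwarz and Van Bellegem, 2010]. Theorem 1 needs none, and it applies even when $\pi$ has a Gaussian convolution factor.

The proof continues the graph of the distribution function of $\nu$ to a Riemann surface. It then shows that the hidden variable $Z+\eta$ is a coordinate on the universal cover of that surface. Such a coordinate is unique up to an affine map.

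**Theorem 2 (Product models).** *Consider a product model, and let $J$ be the set of Gaussian coordinates of $Z$. Among equivalent product models:*

*(a) $g^{-1}$ is determined up to an invertible affine map.*

*(b) Its coordinates outside $J$, their priors, and their columns of $\Theta$ are determined up to order and sign.*

*(c) For $w\in\mathbb R^K$, the function $w^\top F$ is determined if and only if $(w^\top\Theta)_j=0$ for all $j\in J$.*

If rewards are bounded, then $Z$ is bounded by Assumption 1(d), so $J$ is empty. In that case the predictor and the context distribution always determine the whole score.

The next result allows dependent coordinates and correlated noise. It includes the finite state spaces that are common in latent bandits.

**Theorem 3 (Dependent coordinates).** *Let $\pi$ be full and suppose that $\nu(\pi,\Sigma)=\nu(\tilde\pi,\tilde\Sigma)$, where $\Sigma,\tilde\Sigma\succ0$. Each of the following conditions implies $(\pi,\Sigma)=(\tilde\pi,\tilde\Sigma)$:*

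*(a) $\Sigma=\tilde\Sigma$.*

*(b) Both priors have finite support, of any sizes.*

*(c) $\pi$ has finite support contained in $\mathbb Q^n$.*

*(d) $\pi$ belongs to a certain dense $G_\delta$ set of probability measures in the weak topology. This set depends only on $\Sigma$.*

In (c) and (d), the competing pair is unrestricted. Part (a) is essentially uniqueness of the entropy step of Jordan et al. [1998], which rests on displacement convexity [McCann, 1997]. We include a proof because we do not assume moments. Parts (b)–(d), which identify the covariance, use functional transcendence.

### 2.2 Learning & inference

For a pair $(\pi,\Sigma)$, let

$$L(u)=\int \exp\big(u^\top z-\tfrac12z^\top\Sigma^{-1}z\big)\,\pi(dz). \tag{4}$$

Algorithm 1 fits a pair to the empirical distribution of predictions and inverts the fitted posterior mean. It then runs Greedy1 with medians in place of averages, so that errors in the tails of the fitted inverse do no harm.

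---

**Algorithm 1** Latent bandit from a contextual predictor

*Offline: given $r$, contexts $X^{(1)},\dots,X^{(N)}$ of independent patients, and a class $\mathcal C$ of pairs*

1. Form the empirical distribution $\hat\nu$ of the values $M(X^{(q)})$.
2. Choose $(\hat\pi,\hat\Sigma)\in\mathcal C$ that minimizes the Prokhorov distance between $\nu(\hat\pi,\hat\Sigma)$ and $\hat\nu$ to within $1/N$.
3. Set $\hat F(x)=\Theta\hat\Sigma\hat u(x)$, where $\hat u(x)$ maximizes $u^\top M(x)-\log\hat L(u)$. Take $\hat u(x)=0$ if there is no maximizer.

*Inference time: at each visit $t$ of a new patient*

4. Play an arm $a$ that maximizes the median of $\hat F_a(X_1),\dots,\hat F_a(X_t)$.

---

**Corollary 4.** *Let $\mathcal C$ be closed under weak convergence of priors and convergence of covariances, with its covariances in a compact set of positive definite matrices. Suppose that $\mathcal C$ contains the true pair and no other pair with the same $\nu$. Then, almost surely, $(\hat\pi,\hat\Sigma)\to(\pi,\Sigma)$ and $\hat F\to F$ pointwise. For every state $z$ and all sufficiently large $N$, the expected regret given the offline sample is at most a constant $C(z,\Theta,\Sigma)$ at every horizon.*

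Subject to the bounds on the covariance, $\mathcal C$ may consist of all linear images of product models when $J=\emptyset$. For a finite true prior, it may consist of all pairs with at most a given number of atoms. Under Theorem 3(c) or (d), it may consist of all pairs.

## 3 Examples and discussion

The Gaussian exception affects decisions. Suppose that $n=K=2$ and $r(X)\sim\mathcal N(0,\mathbb I)$. By (3), every choice of $k_1,k_2>1$ gives an equivalent product model with $F=(k_1r_1,k_2r_2)$. A patient whose predictions average to $(1,1)$ needs arm 1 if $k_1>k_2$ and arm 2 if $k_2>k_1$. Greedy1 with the wrong model then has linear regret, although it knows $g^{-1}$ up to an affine map. The simulations of Balcıoğlu et al. [2024] use a Gaussian prior, so there the patient histories carry information that the predictor lacks.

The noise must also be assumed nonzero. Any distribution $\nu$ is explained by the noiseless model with prior $\nu$, and is approximated by models with very small noise. This is why Corollary 4 bounds the covariance from below. For a non-Gaussian scalar prior, Theorem 1 says that there are exactly two explanations: the noiseless one and the true one.

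We have not classified all dependent priors in dimension $n\ge2$. We conjecture that identifiability fails only when, in some linear coordinates, one coordinate of $Z$ is Gaussian and independent of the rest. Our results also assume an exact predictor and spanning arms, and they give no convergence rate. Estimation should become harder as the prior approaches a Gaussian, and quantifying this is a natural next step.

## A Appendix

### A.1 The map between two explanations

Let $U=\Sigma^{-1}(Z+\eta)$. With $L$ as in (4), the density of $U$ and the posterior mean are

$$p(u)=c_\Sigma\, L(u)e^{-u^\top\Sigma u/2},\qquad m(u)=\mathbb E[Z\mid U=u]=\nabla\log L(u).$$

The function $L$ is entire on $\mathbb C^n$. Completing the square gives

$$|L(u)|\le\exp\big(\tfrac12(\Re u)^\top\Sigma\,\Re u\big). \tag{5}$$

For a full prior, $Dm$ is the posterior covariance and is positive definite. Moreover, $m$ is a real-analytic diffeomorphism from $\mathbb R^n$ onto the interior of the convex hull of $\operatorname{supp}\pi$ [Brown, 1986, Theorem 3.6].

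Suppose that $\pi$ is full and $\nu(\pi,\Sigma)=\nu(\tilde\pi,\tilde\Sigma)$. This law has a density, so $\tilde\pi$ is also full. The ranges of $m$ and $\tilde m$ are open convex sets with the same closure, so they coincide. Hence $h=m^{-1}\circ\tilde m$ is an analytic diffeomorphism of $\mathbb R^n$, and

$$m(h(v))=\tilde m(v),\qquad Dh=(Dm\circ h)^{-1}D\tilde m,\qquad \tilde p(v)=p(h(v))\det Dh(v). \tag{6}$$

The logarithmic gradient of the last identity is

$$(\mathbb I-Dh^\top)\,\tilde m=\tilde\Sigma v-Dh^\top\Sigma h+\nabla\log\det Dh. \tag{7}$$

A model with pair $(\tilde\pi,\tilde\Sigma)$ has posterior mean $M$ exactly when $\tilde g^{-1}=\tilde\Sigma\,\tilde m^{-1}\circ M$. With this choice it also has the correct context distribution, because $M$ is injective and has the same law in both models. This proves the reduction stated after (2).

**Lemma 1.** *If $Dh\equiv\mathbb I$, then $(\pi,\Sigma)=(\tilde\pi,\tilde\Sigma)$.*

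*Proof.* Write $h(v)=v+b$. Equation (7) gives $\tilde\Sigma v=\Sigma(v+b)$, so $\tilde\Sigma=\Sigma$ and $b=0$. Then $p=\tilde p$ by (6), and convolution with a fixed Gaussian is injective. □

**Lemma 2.** *Let $\Sigma_k\to\Sigma\succ0$. If $\pi_k\to\pi$ weakly, then $L_k\to L$ pointwise and $\nu(\pi_k,\Sigma_k)\to\nu(\pi,\Sigma)$ weakly. Conversely, if the laws $\nu(\pi_k,\Sigma_k)$ are tight, so are the $\pi_k$. The priors need not be full.*

*Proof.* For fixed real $u$, the integrands defining $L_k$ and $\nabla L_k$ are bounded and continuous in $z$, and they converge uniformly. Thus $L_k\to L$, $m_k\to m$ and $p_k\to p$ pointwise. Scheffé's lemma gives the weak convergence. For tightness, note that $m(U)-Z=\eta-\mathbb E[\eta\mid U]$, so $\mathbb E|m(U)-Z|^2\le\operatorname{tr}\Sigma$. □

### A.2 Proof of Theorem 1

We use two classical facts about nonconstant entire functions.

- **Pólya [1926].** If $G\circ\phi$ has finite order and $\phi$ is not a polynomial, then $\phi$ has finite order and $G$ has order zero.
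- **Wiman** [Titchmarsh, 1939, Chapter VIII]. If $G$ has order less than $1/2$, then $\limsup_{\rho\to\infty}\min_{|w|=\rho}|G(w)|=\infty$.

Let $P$ be the distribution function of $U$. By (5), it extends to an entire function of finite order, with $P'=p$. The function $m=L'/L$ is meromorphic. Its poles are simple and lie exactly at the zeros of $P'$.

We first show that $P$ and $m$ have no nontrivial common inner function. For the general theory of common factors under composition, see Eremenko and Rubel [1996].

**Lemma 3.** *Suppose that $P=G\circ\phi$ and $m=H\circ\phi$, where $G$ and $\phi$ are entire, $H$ is meromorphic on $\mathbb C$, and $\phi'$ has no zeros. Then $\phi$ is affine.*

*Proof.* Suppose not. Since $\phi'$ has no zeros, $\phi$ is not a polynomial. By Pólya's theorem, $G$ has order zero and $\phi$ has finite order. Hadamard factorization gives $\phi'=e^q$ for a polynomial $q$.

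On the connected set $\phi(\mathbb R)$ we have $|G|\le1$, so this set is bounded by Wiman's theorem. The limit points of $\phi(u)$ as $u\to+\infty$ form a nonempty connected subset of the discrete set $G^{-1}(1)$. Hence $\phi(u)$ converges to a point $w_+$.

Let $k$ be the order of the zero of $1-G$ at $w_+$. Near that point, $|G'|$ is comparable to $|1-G|^{1-1/k}$. For large real $u$, therefore,

$$|\phi'(u)|=\frac{P'(u)}{|G'(\phi(u))|}\le C\,P'(u)\,(1-P(u))^{1/k-1}.$$

The right side is integrable at $+\infty$. The same argument applies at $-\infty$, with $G^{-1}(0)$ in place of $G^{-1}(1)$. So $e^{\Re q}$ is integrable on $\mathbb R$, and the real polynomial $\Re q$ has positive even degree and a negative leading coefficient. Thus, for some $\alpha>0$ and all large $u$,

$$|\phi'(u)|\le e^{-\alpha u^2},\qquad |\phi(u)-w_+|\le e^{-\alpha u^2}. \tag{8}$$

Suppose that $H$ has a pole at $w_+$. Since $m$ is increasing, (8) gives $m(u)\ge ce^{\alpha u^2}$ for large $u$. This contradicts the bound $\log L(u)\le\tau u^2/2$ from (5).

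Otherwise $H$ is holomorphic at $w_+$. Then $m$ is bounded on $[0,\infty)$, so $L(u)\le e^{Cu}$ there. Also $m'=(H'\circ\phi)\phi'=O(e^{-\alpha u^2})$. But $m'$ is the posterior variance:

$$m'(u)=\frac1{2L(u)^2}\iint(z-z')^2e^{u(z+z')-(z^2+z'^2)/(2\tau)}\,\pi(dz)\,\pi(dz').$$

Restrict $z$ and $z'$ to two disjoint compact intervals of positive mass. This gives $m'(u)\ge c'e^{-C'u}$ for $u\ge0$, which is again a contradiction. □

*Proof of Theorem 1.* Consider the holomorphic maps

$$\Gamma=(P,m),\qquad\tilde\Gamma=(\tilde P,\tilde m)$$

from $\mathbb C$ to $\mathbb C\times\mathbb P^1$. Both are immersions, because wherever the first coordinate has zero derivative, the second has a simple pole. Since $h$ is increasing, (6) gives $\Gamma\circ h=\tilde\Gamma$ on $\mathbb R$. The identity extends to a complex neighborhood of each real point.

Take the disjoint union of the two parameter planes. Each of its points determines a germ of a smooth complex curve, namely the image of a small disc around it. Identify two points when they have the same image and the same germ, and call the quotient $S$.

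The identifications are given by local biholomorphisms, so small discs provide charts on $S$. The quotient is Hausdorff: points with different images are clearly separated, and distinct smooth germs at one point meet locally only at that point. It is connected, because $v$ in the second plane is identified with $h(v)$ in the first for real $v$. Thus $S$ is a Riemann surface, and both planes map to it by local biholomorphisms. The two coordinates of $\mathbb C\times\mathbb P^1$ define a nonconstant holomorphic function and a meromorphic function on $S$.

The universal cover of $S$ is not the sphere, because $S$ carries a nonconstant holomorphic function. It is not the disc, by Liouville's theorem applied to a lift of $\mathbb C\to S$. By the uniformization theorem, it is $\mathbb C$.

Lift the maps from the two planes to entire functions $\phi$ and $\tilde\phi$. Their derivatives have no zeros. Choose the lifts so that $\phi\circ h=\tilde\phi$ at one real point, and hence on all of $\mathbb R$. Pulling back the two functions on $S$ gives an entire $G$ and a meromorphic $H$ with

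$$(P,m)=(G,H)\circ\phi,\qquad(\tilde P,\tilde m)=(G,H)\circ\tilde\phi.$$

By Lemma 3, both lifts are affine. Hence $h(v)=\lambda v+b$ with $\lambda>0$.

If $\lambda=1$, the pairs agree by Lemma 1. Otherwise (7) reads

$$(1-\lambda)\tilde m(v)=(\tilde\tau-\lambda^2\tau)v-\lambda\tau b.$$

Then $\tilde m$ and $m$ are affine, so $\tilde p$ and $p$ are Gaussian densities. Dividing out the characteristic function of the noise shows that both priors are Gaussian. □

### A.3 Proof of Theorem 2

Write $y=g^{-1}(x)$ and $\tilde y=\tilde g^{-1}(x)$. In a product model, the coordinates $M_i=m_i(y_i)$ are independent. By Theorem 1 and (3), $M_i$ is Gaussian if and only if $Z_i$ is.

Equivalence gives $\Theta M=\tilde\Theta\tilde M$. Both $M$ and $\tilde M$ have open range, so $\Theta=\tilde\Theta C$ and $\tilde M=CM$ for an invertible matrix $C$.

We first apply the usual linear ICA argument [Comon, 1994]. The Darmois–Skitovich theorem says that if two linear forms in independent variables are independent, then every variable appearing in both is Gaussian. So for $i\notin J$, column $i$ of $C$ has exactly one nonzero entry. The coordinate of $\tilde M$ in that row is non-Gaussian, since independent summands of a Gaussian are Gaussian by Cramér's theorem. Different such columns use different rows, because $C$ is invertible.

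By symmetry, the two models have equally many non-Gaussian coordinates. After relabeling, with $I=J^c$,

$$\tilde M_I=\operatorname{diag}(c_i)M_I+BM_J,\qquad\tilde M_J=C_JM_J,$$

where $C_J$ is invertible. Both $M_I$ and $\tilde M_I$ are independent of $M_J$. Since $M_J$ has full support and no probability law is invariant under a nonzero translation, $B=0$.

For $i\in I$ we now have $\nu(\operatorname{Law}(c_iZ_i),c_i^2)=\nu(\tilde\pi_i,1)$. Theorem 1 gives $c_i=\pm1$ and $\tilde\pi_i=\operatorname{Law}(c_iZ_i)$. Hence $\tilde m_i(t)=c_im_i(c_it)$, and so $\tilde y_i=c_iy_i$. The columns satisfy $\tilde\Theta_i=c_i\Theta_i$. This proves (b). On $J$ the posterior means are invertible affine maps, so $\tilde y_J$ is an affine function of $y_J$. This proves (a).

If $w^\top\Theta_J=0$, then $w^\top\tilde\Theta_J=w^\top\Theta_JC_J^{-1}=0$, and (b) gives $w^\top\tilde F=w^\top F$. Conversely, suppose that $w^\top\Theta_j\ne0$ for some $j\in J$. Replace the prior and noise of coordinate $j$ by any pair in (3) that gives the same law of $M_j$, and rescale that coordinate to unit noise. By Appendix A.1, this yields an equivalent product model. Coordinate $j$ contributes $w^\top\Theta_j\,[\mu+k(M_j-\mu)]$ to $w^\top\tilde F$, and this varies with $k$. □

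### A.4 Proof of Theorem 3

**Part (a).** Change coordinates so that $\Sigma=\tilde\Sigma=\mathbb I$. Let $\tilde U\sim\tilde p$, $U=h(\tilde U)$ and $M=m(U)=\tilde m(\tilde U)$. Each of $U-M$ and $\tilde U-M$ is distributed as a conditional expectation of the noise. Hence both, and also $U-\tilde U$, are square integrable. By (6), the eigenvalues $\lambda_i$ of $Dh(\tilde U)$ are positive.

Integrate the divergence of $h(v)-v$ by parts against $\chi(v/k)\tilde p(v)$, where $0\le\chi\le1$ is a smooth, compactly supported cutoff equal to one near zero. The term containing $\nabla\chi$ is $O(1/k)$, and $\nabla\tilde p=(\tilde m-v)\tilde p$. The divergence is at least $-n$, so Fatou's lemma gives

$$\mathbb E\sum_i(\lambda_i-1)\le\mathbb E\,(U-\tilde U)^\top(\tilde U-M).$$

Adding the same inequality with the two models exchanged yields

$$0\le\mathbb E\sum_i(\lambda_i+\lambda_i^{-1}-2)\le-\mathbb E|U-\tilde U|^2.$$

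So $h$ is the identity, and Lemma 1 applies.

**Part (b).** We work in the field of meromorphic germs at $v=0$, with transcendence degrees taken over $\mathbb C$. We use the theorem of Ax [1971]: if holomorphic germs $f_1,\dots,f_d$ are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}\mathbb C(f_1,\dots,f_d,e^{f_1},\dots,e^{f_d})\ge d+\operatorname{rank}(\partial f_i/\partial v_j).$$

Let $W$ and $\tilde W$ be the $\mathbb Q$-spans of the atoms of $\pi$ and $\tilde\pi$, with dimensions $k$ and $\tilde k$. Each spans $\mathbb R^n$ over $\mathbb R$. Define the fields

$$\mathcal E=\mathbb C(e^{z^\top h}:z\in W),\qquad\tilde{\mathcal E}=\mathbb C(e^{z^\top v}:z\in\tilde W),$$

and let $\mathcal K$ be their compositum. Exponentials of $\mathbb Q$-independent linear forms are algebraically independent, and $h$ is locally invertible. So $\mathcal E$ and $\tilde{\mathcal E}$ have transcendence degrees $k$ and $\tilde k$.

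By (6), the entries of $Dh$ lie in $\mathcal K$. It follows that $\mathcal K$ is closed under differentiation. Solving (7) for $h$ then shows that every $h_i$ lies in $\mathcal K(v)$.

Let $W_0$ consist of those $z\in W$ for which $z^\top h(v)-\tilde z^\top v$ is constant for some $\tilde z\in\tilde W$. Let $s$ be its dimension over $\mathbb Q$, and let $\ell$ be the dimension of its real span.

The intersection $\mathcal E\cap\tilde{\mathcal E}$ contains $e^{z^\top h}$ for every $z\in W_0$. These functions generate a field of transcendence degree $s$, and their gradients span a space of dimension $\ell$. The intersection also contains the coordinates of $\tilde m=m\circ h$, whose gradients have rank $n$. An algebraic extension does not enlarge the span of gradients, so adjoining $\tilde m$ raises the transcendence degree by at least $n-\ell$. Therefore

$$\operatorname{trdeg}\mathcal K(v)\le k+\tilde k-(s+n-\ell)+n=k+\tilde k-s+\ell.$$

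Modulo constants, the functions $z^\top h$ and $\tilde z^\top v$ span a $\mathbb Q$-space of dimension $k+\tilde k-s$, with Jacobian rank $n$. They and their exponentials lie in $\mathcal K(v)$. Ax's theorem gives

$$\operatorname{trdeg}\mathcal K(v)\ge k+\tilde k-s+n.$$

Hence $\ell=n$, which means that $h$ is affine. By (7), $(\mathbb I-Dh^\top)\tilde m$ is then affine. It is bounded on $\mathbb R^n$, so it is constant. Since $\tilde m$ has open range, $Dh=\mathbb I$, and Lemma 1 applies.

**Part (c).** Let $\mathcal M$ be the field of quotients of entire functions of finite order on $\mathbb C^n$.

**Lemma 4.** *If a holomorphic germ $f$ and its exponential $e^f$ are both algebraic over $\mathcal M$, then $f$ is algebraic over $\mathbb C(v)$.*

*Proof.* First let $n=1$. Both germs continue to meromorphic functions on a connected branched cover of $\mathbb C$ with finitely many sheets, say $k$. The second remains the exponential of the first. So $f$ has no poles, since a pole would be an essential singularity of $e^f$.

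Write $a_0e^{df}+a_1e^{(d-1)f}+\dots+a_d=0$, with the $a_j$ entire of finite order and $a_0\not\equiv0$. Then $|e^f|\le1+\max_j|a_j/a_0|$ on every sheet. Hadamard's minimum modulus theorem [Titchmarsh, 1939, Chapter VIII] gives a constant $C_0$ and arbitrarily large $\rho$ such that $|a_0|\ge\exp(-\rho^{C_0})$ on $|v|=\rho$. By the maximum principle, there is a fixed $C>0$ with $\Re f\le\rho^C$ above each of these discs.

Above such a disc, $\omega=f/(2\rho^C-f)$ satisfies $|\omega|\le1$. The elementary symmetric functions of its $k$ values are holomorphic in $v$ and bounded by $2^k$. Their values at $v=0$ tend to zero as $\rho\to\infty$. By the Schwarz lemma, they have modulus at most $2^{k+1}\varepsilon+o(1)$ on $|v|\le\varepsilon\rho$.

For a small $\varepsilon$ depending only on $k$, and for large $\rho$, this forces $|\omega|\le1/2$. Hence $|f|\le2\rho^C$ above $|v|\le\varepsilon\rho$. By Cauchy's estimates, the elementary symmetric functions of the values of $f$ are polynomials. So $f$ is algebraic.

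For general $n$, clear denominators in both algebraic relations, and choose a polydisc in the domain of $f$ on which their leading coefficients do not vanish. The one-variable case applies on every coordinate line through this polydisc. A holomorphic function that is algebraic in each variable separately is algebraic [Bochner and Martin, 1948, Chapter IX]. □

Now let $\pi$ have finitely many atoms, all rational, and let $\tilde\pi$ be arbitrary. The field $\mathcal E$ from part (b) has transcendence degree $n$. It contains $\tilde m_1,\dots,\tilde m_n$, which are algebraically independent because $\tilde m$ has open range. So each $e^{h_i}$ is algebraic over $\mathbb C(\tilde m)$, which is a subfield of $\mathcal M$ by (5).

The germs algebraic over $\mathcal M$ form a field closed under differentiation. It contains $\partial_jh_i=e^{-h_i}\partial_je^{h_i}$, and so by (7) it contains each $h_i$. Lemma 4 shows that $h$ is algebraic over $\mathbb C(v)$.

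Thus $\mathbb C(v)$ and $\mathbb C(h)$ have the same algebraic closure $\mathcal A$. The $n$ functions $e^{h_i}$ are algebraically independent over $\mathbb C(h)$, hence over $\mathcal A$. They are algebraic over $\mathbb C(\tilde m)$, so the $\tilde m_i$ are also algebraically independent over $\mathcal A$. But each row of (7) is an affine relation among the $\tilde m_i$ with coefficients in $\mathcal A$. Its coefficients must vanish. So $Dh=\mathbb I$, and Lemma 1 applies.

**Part (d).** Let $\mathcal S$ be a compact set of positive definite matrices that does not contain $\Sigma$. Let $\mathcal B_{\mathcal S}$ be the set of priors $\pi$ for which $\nu(\pi,\Sigma)=\nu(\tilde\pi,\tilde\Sigma)$ for some $\tilde\pi$ and some $\tilde\Sigma\in\mathcal S$.

This set is closed. Indeed, if $\pi_k\to\pi$ with $\pi_k\in\mathcal B_{\mathcal S}$, then Lemma 2 gives a convergent subsequence of the competing pairs, and its limit has law $\nu(\pi,\Sigma)$. By (c), $\mathcal B_{\mathcal S}$ contains no full prior with finite rational support. Such priors are dense, so $\mathcal B_{\mathcal S}$ is nowhere dense.

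Countably many sets $\mathcal S$ cover all positive definite matrices other than $\Sigma$. Remove the corresponding sets $\mathcal B_{\mathcal S}$ from the open dense set of full priors. By Baire's theorem, what remains is a dense $G_\delta$. For a prior in this set, every competing pair has $\tilde\Sigma=\Sigma$, and (a) completes the proof. □

### A.5 Proof of Corollary 4

Almost surely $\hat\nu\to\nu(\pi,\Sigma)$ weakly. Since $\mathcal C$ contains the true pair, $\nu(\hat\pi,\hat\Sigma)$ has the same limit. By Lemma 2, every subsequence of the estimates has a further subsequence converging to a pair in $\mathcal C$ with this law. That pair is the true one, so the estimates converge.

The concave functions $u^\top M(x)-\log\hat L(u)$ converge pointwise in $u$, and hence locally uniformly. Their limit has the unique maximizer $\Sigma^{-1}g^{-1}(x)$. Their maximizers therefore exist for large $N$ and converge to it. This gives $\hat F(x)\to F(x)$ for every $x$.

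Fix a state $z$, and let $\mu_a=\theta_a^\top z$. If all arms are optimal, the regret is zero. Otherwise let $\Delta$ and $\bar\Delta$ be the smallest and largest positive gaps. Given $z$, the variable $F_a(X_t)$ is Gaussian with mean $\mu_a$. So there is a $\gamma>0$, depending only on $z,\Theta,\Sigma$, such that for every arm and either sign,

$$\Pr\big(\pm(F_a(X_t)-\mu_a)\ge\Delta/4\big)\le\tfrac12-2\gamma.$$

For large $N$, pointwise convergence gives $\Pr(|\hat F_a(X_t)-F_a(X_t)|\ge\Delta/4)\le\gamma$. Each of the events $\pm(\hat F_a(X_t)-\mu_a)\ge\Delta/2$ then has probability at most $1/2-\gamma$.

By Hoeffding's inequality, the median for arm $a$ at time $t$ differs from $\mu_a$ by at least $\Delta/2$ with probability at most $2e^{-2\gamma^2t}$. A suboptimal arm is played only if this happens for some arm. The expected regret is therefore at most

$$2K\bar\Delta\sum_{t\ge1}e^{-2\gamma^2t}\le\frac{K\bar\Delta}{\gamma^2}.\qquad\square$$
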